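# Unbiased Comparison of the Mean Squared Errors of Instrumental Variable Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice between ordinary least squares (OLS), two-stage least squares (TSLS) and their combinations is commonly based on an estimate of the mean squared error (MSE). The available estimates are asymptotic, and they require a consistent estimator of the causal coefficient. With weak instruments there is no such estimator, and there is no unbiased one either. We show that *differences* of MSEs can nevertheless be estimated with exactly zero bias. In the normal model with one endogenous regressor and unknown error covariance, this holds for every pair of affine equivariant estimators with finite MSE. It holds in finite samples and at every instrument strength, including zero. No smoothness is required, so estimated weights, pre-tests and instrument selection are all covered. For combinations of OLS and TSLS we give closed forms, one of which extends to any number of regressors under fitted-value loss. We also show that unbiased estimation is impossible for the MSE itself, for the unweighted comparison with several regressors, and under effect heterogeneity. As an application, the best equivariant estimator can be learned from a collection of studies, however weak their instruments.

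## 1. Introduction

An instrumental variable (IV) analysis exchanges confounding bias for variance, and the analyst would like to know whether the exchange is worthwhile. Ginestet, Emsley and Landau (2015) made this question their starting point. They observed that the answer appears to require the unknown causal coefficient. They therefore replaced that coefficient by its TSLS estimate, obtained a sample MSE, and minimized it over convex combinations of OLS and TSLS. The result is their convex least squares (CLS) estimator. This sample MSE assigns zero bias to TSLS, and it ignores the variability of the estimated weight. The authors noted both limitations.

The same difficulty runs through the literature on choosing an IV estimator. Exact moments are known for particular estimators (Sawa, 1972; Kinal, 1980), but they depend on unknown parameters. Donald and Newey (2001) and Kuersteiner and Okui (2010) insert preliminary estimates into expansions in the style of Nagar (1959). The closest work to ours is DiTraglia (2016), whose criterion is asymptotically unbiased under strong instruments and local endogeneity. Other authors establish the sign of a risk difference for specially designed estimators, either asymptotically (Hansen, 2017) or with known covariance (Andrews and Mikusheva, 2026). To our knowledge, there is no general IV counterpart of the exact criteria of Mallows (1973) and Stein (1981).

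There is reason to doubt that one could exist. The difference between the MSEs of two estimators is
$$\mathbb E[\beta_1^2-\beta_2^2]-2\beta\,\mathbb E[\beta_1-\beta_2],$$
which involves the true coefficient $\beta$. That coefficient has no unbiased estimator when the first stage is unrestricted (Hirano and Porter, 2015), and it is not identified when the instruments are irrelevant.

Our main result, Theorem 1, is that this difference has an exactly unbiased estimator whenever both estimators are equivariant and have finite MSE. Equivariance forces $\mathbb E[\beta_1-\beta_2]$ to vanish where $\beta$ is unidentified. We show that their product is then the expectation of a statistic, which we construct. Unlike Stein's formula, the construction does not differentiate the estimators.

Section 2 gives closed forms for OLS and TSLS. Section 3 states the general theorem, and Section 4 describes its limits. Section 5 applies it to collections of studies, and Section 6 concludes. All proofs are in the appendix.

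## 2. Comparing OLS and TSLS Estimators

### 2.1. Model and Assumptions

We observe an outcome $y\in\mathbb R^n$ and an $n\times k$ matrix of regressors $X$, with
$$y=X\beta+\varepsilon,\qquad X=\mu+\delta .$$
The matrix $\mu$ is fixed and unknown. The instruments form a fixed $n\times l$ matrix $Z$ of rank $l$, with hat matrix $H$. We write $x$ for $X$ when $k=1$. Two assumptions will be used.

- **(A1)** *Normality:* the rows of $(\varepsilon,\delta)$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown.
- **(A2)** *Linear first stage:* $\mu=Z\Gamma$ for some $\Gamma$.

Assumption (A1) holds throughout, whereas (A2) is imposed only where stated. Exogenous covariates can be removed by passing to their orthogonal complement, which merely lowers $n$.

The OLS and TSLS estimators are
$$\hat\beta=(X'X)^{-1}X'y,\qquad \tilde\beta=(X'HX)^{-1}X'Hy,$$
with residuals $e=y-X\hat\beta$ and $\tilde e=y-X\tilde\beta$. We put $D=\tilde\beta-\hat\beta$ and $\bar\beta(p)=p\hat\beta+(1-p)\tilde\beta$. The MSE of TSLS is finite when $l\ge k+2$ (Kinal, 1980).

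### 2.2. An Exact Criterion

Let $J=|H\tilde e|^2$ be the numerator of Sargan's overidentification statistic, and define
$$B=\frac{J}{l-k}-\frac{|e|^2}{n-k}.$$

**Proposition 1.** *Let $k+2\le l<n$. The following identities hold for every fixed $p$ and every $(\beta,\mu,\Sigma)$.*

*(i) For any $k$,*
$$\mathbb E|X(\bar\beta(p)-\beta)|^2-\mathbb E|X(\hat\beta-\beta)|^2=\mathbb E\big[(1-p)^2|XD|^2-2(1-p)(n-k)B\big].$$

*(ii) For $k=1$,*
$$\operatorname{MSE}(\bar\beta(p))-\operatorname{MSE}(\hat\beta)=\mathbb E\Big[(1-p)^2D^2-2(1-p)\frac{(n-3)B}{x'x}\Big].$$

Thus standard regression output estimates the whole MSE curve without bias, up to a constant that does not depend on $p$. Since (A2) is not required, $Z$ may be any subset of at least $k+2$ of the available instruments. The cross term is linear in the estimator, so the identities also extend to fixed weighted averages of TSLS estimators over such subsets.

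### 2.3. Strong Instruments

Unbiased criteria are not unique. The one above is noisy when there are a few strong instruments, because $J$ does not concentrate. A second criterion is better suited to that case.

Let $k=1$ and $m=n-l$, and let $R=x'Hx/x'x$ be the first-stage coefficient of determination. Let $\hat\sigma^2$ be the residual variance, on $m-1$ degrees of freedom, in the regression of $y$ on $(Z,x)$. Define
$$\hat V=\hat\sigma^2\Big(\frac1{x'Hx}-\frac1{x'x}\Big),\qquad 
\Lambda(R)=\frac{n-3}2\int_0^1\Big(1+\frac{1-R}{R}\,t\Big)^{(l-3)/2}(1-t)^{m/2}\,dt .$$

**Proposition 2.** *Under (A2), with $k=1$ and $3\le l\le n-2$,*
$$\operatorname{MSE}(\bar\beta(p))-\operatorname{MSE}(\hat\beta)=\mathbb E\big[(1-p)^2D^2-2(1-p)\Lambda(R)(D^2-\hat V)\big].$$
*If $l\ge5$ and $0<r_0<1$, the statistic can be modified on $\{R<r_0\}$ so that it remains unbiased and has finite variance.*

For $n\ge6$, this criterion prefers TSLS to OLS when the Wu–Hausman statistic $D^2/\hat V$ exceeds $2\Lambda/(2\Lambda-1)$. If $l$ is fixed and $nR\to\infty$, dominated convergence gives $\Lambda\to1$. We then recover the critical value 2 of DiTraglia (2016), so $\Lambda$ is an exact correction of that rule for instrument strength. The integral plays a role similar to that of the Mills ratio in Andrews and Armstrong (2017), although no sign restriction is needed here.

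## 3. Extension to All Equivariant Estimators

Propositions 1 and 2 concern a fixed proportion $p$. They do not assess an estimator whose weight, or whose instruments, were chosen from the data. We now remove this restriction, taking $k=1$.

### 3.1. Equivariant Estimators

A measurable estimator $\beta^\dagger$ is *equivariant* if
$$\beta^\dagger(c_1x,\;c_2y+bx)=\frac{c_2\,\beta^\dagger(x,y)+b}{c_1}$$
for all real $b$ and all nonzero $c_1,c_2$. It may depend on $Z$ in any way. This requirement is met by the $k$-class, Fuller, jackknife and CLS estimators, and by pre-test rules based on the first-stage $F$, Hausman or Sargan statistics. Related invariance arguments appear in Chamberlain (2007) and Spiess (2017).

Define
$$u_1=x/|x|,\qquad u_2=e/|e|,\qquad \tau=|e|/|x|.$$
The pair $u=(u_1,u_2)$ belongs to the set $\mathcal V$ of orthonormal pairs in $\mathbb R^n$. We give $\mathcal V$ its uniform probability measure, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal V)$. Equivariance gives
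$$\beta^\dagger=\hat\beta+\tau\,d(u),\qquad d(u):=\beta^\dagger(u_1,u_2). \tag{1}$$
We call $d$ the *profile* of the estimator. It is *odd*, meaning that it changes sign with each of $u_1$ and $u_2$. Conversely, every odd function defines an equivariant estimator through (1).

### 3.2. Unbiased MSE Comparison

**Theorem 1.** *Let $k=1$ and $n\ge5$. There is a linear operator $\mathcal T$ on $L^2(\mathcal V)$, depending only on $n$ and of norm at most $\pi/\sqrt3$, with the following property.*

*Let $\beta^\dagger$ be any equivariant estimator whose MSE is finite at some parameter value. Then its profile $d$ belongs to $L^2(\mathcal V)$, and the statistic*
$$U(\beta^\dagger)=\tau^2\big\{d(u)^2+2(n-3)\,(\mathcal Td)(u)\big\}$$
*satisfies*
$$\mathbb E\,U(\beta^\dagger)=\operatorname{MSE}(\beta^\dagger)-\operatorname{MSE}(\hat\beta)\qquad\text{for every }(\beta,\mu,\Sigma).$$
*Moreover, the error*
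$$\zeta=(\beta^\dagger-\beta)^2-(\hat\beta-\beta)^2-U(\beta^\dagger)$$
*has variance at most $C\|d\|^2$. For each $n$, the constant $C$ is bounded on compact parameter sets, including those that contain $\mu=0$.*

Any two such estimators are therefore compared without bias by $U(\beta_1)-U(\beta_2)$. Estimators that use auxiliary random numbers, as in the bootstrap or cross-validation, are covered by conditioning on those numbers.

The proof of unbiasedness uses less than (A1). It suffices that $\varepsilon$ is spherically symmetric and nonzero, and that $x=\xi+\gamma\varepsilon$ for a constant $\gamma$, where $\xi$ is independent of $\varepsilon$ and has an arbitrary density. In that case the integrability of the terms must be assumed.

The theorem applies to the CLS estimator, with its estimated weight, for every $l\ge1$. The weight that CLS gives to TSLS is $D^2/(D^2+\tilde v-\hat v)$, where
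$$\tilde v=\frac{|\tilde e|^2}{(n-1)x'Hx},\qquad \hat v=\frac{|e|^2}{(n-1)x'x}.$$
Since $|\tilde e|^2=|e|^2+D^2x'x$, this weight is at most $\min\{1,(n-1)R\}$. The profile of TSLS is at most $R^{-1/2}$ in absolute value, so the profile of CLS is bounded by $\sqrt{n-1}$.

### 3.3. Construction of the Operator

The operator is given by an explicit series with three ingredients.

First, let $c_0=1$, and for $a\ge1$ let $c_a(\alpha)=\sqrt2\cos2a\alpha$ and $s_a(\alpha)=\sqrt2\sin2a\alpha$. These functions are orthonormal for $d\alpha/\pi$ on $[0,\pi]$. For a function $G$ on this interval, put
$$(\mathcal KG)(\alpha)=\frac1{\sin^{n-1}\alpha}\int_0^\alpha G(t)\sin^{n-1}t\,dt,\qquad 
K_{ba}=\frac1\pi\int_0^\pi c_b\,\mathcal Ks_a\,d\alpha .$$

Second, let $\nu=(n-2)/2$ and $g_i=\nu(\nu+1)\cdots(\nu+i-1)/i!$, with $g_0=1$. Put
$$\lambda_{ja}=g_{j+a}\,g_{j-a}\Big/\sum_{i=0}^{2j}g_i\,g_{2j-i},\qquad 0\le a\le j .$$

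Third, let $w_\alpha=u_1\cos\alpha-u_2\sin\alpha$. Let $Y$ range over a real orthonormal basis of the spherical harmonics of even degree on the unit sphere of $\mathbb R^n$, with its uniform probability measure. If $Y$ has degree $2j$, define functions on $\mathcal V$ by
$$C_{Ya}=\frac{1}{\pi\sqrt{\lambda_{ja}}}\int_0^\pi Y(w_\alpha)c_a(\alpha)\,d\alpha,\qquad 
S_{Ya}=\frac{1}{\pi\sqrt{\lambda_{ja}}}\int_0^\pi Y(w_\alpha)s_a(\alpha)\,d\alpha .$$

The operator of Theorem 1 is
$$\mathcal Td=\sum_Y\sum_{a=1}^{j}\sum_{b=0}^{a}K_{ba}\sqrt{\frac{\lambda_{ja}}{\lambda_{jb}}}\;\langle d,S_{Ya}\rangle\,C_{Yb}. \tag{2}$$

For the $k$-class, Fuller and CLS estimators, $d$ depends only on $u_1'Hu_1$, $u_1'Hu_2$ and $u_2'Hu_2$. A single harmonic of each degree then contributes, namely the one that is a polynomial in $w'Hw$. Each coefficient in (2) is then a three-dimensional integral that does not involve the data.

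## 4. Limits of Unbiased Comparison

The results so far concern differences of MSEs, use fitted-value loss when $k\ge2$, and assume a homogeneous effect. None of these restrictions can simply be dropped, even if unidentified parameter values are excluded.

**Proposition 3.** *Assume (A2), with $\operatorname{rank}\Gamma=k$ and $k+2\le l<n$. None of the following quantities has an estimator that is integrable and unbiased at every parameter value.*

*(i) For $k=1$, the MSE of any estimator with finite MSE. The same holds for the MSE difference of two such estimators whose means differ at some parameter value with $\Gamma=0$.*

*(ii) For $k\ge2$, the difference $\operatorname{tr}\operatorname{MSE}(\tilde\beta)-\operatorname{tr}\operatorname{MSE}(\hat\beta)$.*

*(iii) For $k=1$, the difference $\operatorname{MSE}(\tilde\beta)-\operatorname{MSE}(\hat\beta)$ in the larger model where $\mathbb Ey$ is any vector in the column space of $Z$, and the target is the TSLS estimand $\mu'\mathbb Ey/\mu'\mu$.*

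Part (ii) concerns the trace criterion of Ginestet, Emsley and Landau (2015), and Proposition 1(i) supplies an estimable replacement. Part (iii) bears on their question about effect heterogeneity. The proof examines limits at unidentified points, an idea used by Hirano and Porter (2015) and by Andrews and Mikusheva (2026).

## 5. Applications to Collections of Studies

An unbiased criterion computed from one weakly identified study is noisy. Across independent studies, however, its errors average to zero, even when no individual coefficient can be estimated consistently.

Consider $N$ independent studies with $k=1$, each with its own sample size $n_i\ge5$, instruments and parameters. Each study supplies $M$ equivariant estimators $\beta^\dagger_{i1},\dots,\beta^\dagger_{iM}$ with finite MSE. For a probability vector $p$, let
$$L(p)=\frac1N\sum_{i=1}^N\Big(\sum_{h=1}^Mp_h\beta^\dagger_{ih}-\beta_i\Big)^2 .$$
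Let $\hat p$ minimize $\sum_iU(\sum_hp_h\beta^\dagger_{ih})$, which is a convex quadratic function of $p$.

**Corollary 1.** *If the errors $\zeta$ of all the candidate estimators have variance at most $v$, then*
$$\mathbb E\,L(\hat p)\le\mathbb E\min_pL(p)+\sqrt{2Mv/N}.$$

The same bound holds when Proposition 1(ii) is used in place of $U$. The pooled weight on OLS is then
$$1-\frac{\sum_i(n_i-3)B_i/x_i'x_i}{\sum_iD_i^2},$$
truncated to $[0,1]$. If all $l_i\ge3$ and $n_i\ge21$, one may take $v=C\max_i(\sigma_{\varepsilon i}/\sigma_{\delta i})^4$. Here $\sigma_\varepsilon$ and $\sigma_\delta$ are the error standard deviations and $C$ is an absolute constant, so this bound is uniform in instrument strength.

Because Theorem 1 covers every equivariant estimator, the list of candidates can be allowed to grow. Suppose now that the studies share $n$ and $Z$, and that their parameters are independent draws from an unknown distribution $P$.

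**Corollary 2.** *(i) There are candidate lists, depending only on $n$ and $N$, such that for every $P$ with $\int(\sigma_\varepsilon/\sigma_\delta)^4\,dP<\infty$,*
$$\limsup_{N\to\infty}\mathbb E\,L(\hat p)\le\inf_{\beta^\dagger\ \mathrm{equivariant}}\int\operatorname{MSE}(\beta^\dagger)\,dP .$$

*(ii) If $P$ has compact support, the infimum is attained by*
$$\hat\beta-(n-3)\,\tau\,\frac{(\mathcal T^*f)(u)}{f(u)} .$$
*Here $\mathcal T^*$ is the adjoint of $\mathcal T$, and $f$ is the density on $\mathcal V$ of the measure $A\mapsto\int\mathbb E[\tau^2\mathbf 1\{u\in A\}]\,dP$, averaged over the sign changes of $u_1$ and $u_2$.*

Part (i) is asymptotic optimality in the sense of Robbins (1964), within the equivariant class. It allows $P$ to put mass on irrelevant instruments, in which case $P$ is not identified. Part (ii) is an IV analogue of Tweedie's formula (Efron, 2011): the optimal estimator is written in terms of the distribution of the observed data alone.

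## 6. Conclusions

The MSE gain or loss from using an instrument can be estimated without bias, although the causal coefficient cannot. With one endogenous regressor, this holds for every equivariant procedure with finite MSE, including the effects of its tuning and pre-testing.

Unbiasedness does not imply that minimizing the criterion within a single study improves on TSLS, and we make no such claim. Our results are exact statements for homoskedastic normal errors, with the spherical extension noted in Section 3.2. They do not cover unknown heteroskedasticity. With several regressors we have treated only weighted averages of OLS and TSLS estimators. Whether Theorem 1 extends to that case under fitted-value loss remains open.

## Appendix A. Proofs

Throughout, $\gamma$ is the regression coefficient of a row of $\delta$ on the corresponding entry of $\varepsilon$, and $\xi=X-\varepsilon\gamma'$. Under (A1), $\xi$ is independent of $\varepsilon$ and has a density.

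### Proof of Proposition 1

Stein's (1981) lemma gives $\mathbb E[\varepsilon'F]=\sigma_\varepsilon^2\,\mathbb E[\operatorname{div}F]$, where derivatives are taken in $\varepsilon$ at fixed $\xi$. It applies when the vector field $F$ is absolutely continuous on almost every coordinate line, and both $(1+|\varepsilon|)|F|$ and the Jacobian of $F$ are integrable. We check these conditions at the end.

Put $\tilde\kappa=1-\gamma'(\tilde\beta-\beta)$. Differentiating the normal equations $X'H\tilde e=0$ gives
$$\frac{\partial\tilde e}{\partial\varepsilon'}=\tilde\kappa\,\{I-X(X'HX)^{-1}X'H\}-X(X'HX)^{-1}\gamma\,\tilde e'H .$$
The last term has trace zero, also after multiplication by $H$, because $\tilde e'HX=0$. Hence
$$\operatorname{div}\tilde e=(n-k)\tilde\kappa,\qquad \operatorname{div}H\tilde e=(l-k)\tilde\kappa. \tag{3}$$
Taking $H=I$ gives $\operatorname{div}e=(n-k)\hat\kappa$, where $\hat\kappa-\tilde\kappa=\gamma'D$.

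Since $\varepsilon'H\tilde e=J$, equation (3) yields $\mathbb E[\varepsilon'\tilde e]=(n-k)\mathbb E[J]/(l-k)$. Also,
$$(\hat\beta-\beta)'X'XD=\varepsilon'(e-\tilde e)=|e|^2-\varepsilon'\tilde e .$$
The expectation of this cross term is therefore $-(n-k)\mathbb E B$. Expanding $\bar\beta(p)-\beta=\hat\beta-\beta+(1-p)D$ proves (i).

For (ii), consider
$$F_1=\frac{e-\tilde e}{x'x}=\frac{xD}{x'x},\qquad F_2=\frac1{x'x}\Big(\frac e{n-1}-\frac{H\tilde e}{l-1}\Big).$$
The gradient of $1/x'x$ is $-2\gamma x/(x'x)^2$, which is orthogonal to $e$ and to $H\tilde e$. By (3),
$$\operatorname{div}F_1=(n-3)\gamma D/x'x,\qquad \operatorname{div}F_2=\gamma D/x'x .$$
As $\varepsilon'F_1=(\hat\beta-\beta)D$ and $\varepsilon'F_2=-B/x'x$, part (ii) follows.

It remains to check the conditions. The fields are smooth except where $HX$ has rank below $k$. That set has codimension $l-k+1\ge3$, so almost every line avoids it. In (i), the fields and their Jacobians are bounded by a polynomial times $1+\sigma_{\min}(HX)^{-2}$. The smallest singular value $\sigma_{\min}(HX)$ has finite negative moments of every order below $l-k+1$, so Hölder's inequality gives integrability. In (ii), the bound is a polynomial times $|x|^{-1}|Hx|^{-2}$, which is integrable for $l\ge3$ and $n\ge4$. ∎

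### Proof of Proposition 2

Rescale $x$ so that $\sigma_\delta=1$. Given $x$, we have $y\sim N(\eta x+\theta\mu,\sigma^2I)$ for constants satisfying $\eta+\theta=\beta$. Put $Q=x'Hx$, $W=x'x-Q$ and $q=x'\mu/Q$.

Given $x$, the variables $\hat\beta-\beta$ and $D$ are independent, with means $\theta(Rq-1)$ and $\theta(1-R)q$. Also, $\hat V$ is conditionally unbiased for the variance of $D$. Thus
$$\mathbb E[(\hat\beta-\beta)D]=\theta^2\,\mathbb E[R(1-R)q^2-(1-R)q],\qquad 
\mathbb E[D^2-\hat V\mid x]=\theta^2(1-R)^2q^2. \tag{4}$$

Let $\omega(R)=R^{(l-3)/2}(1-R)^{m/2-1}$. We claim that every $A\in C^1[0,1]$ with $A(1)=0$ satisfies
$$\mathbb E\Big[q\,\frac{-A'(R)}{\omega(R)}\Big]=\mathbb E\Big[q^2\,\frac{-RA'(R)+(n-3)A(R)/2}{\omega(R)}\Big]. \tag{5}$$

Write $t=x'\mu$. The density of $x$ relative to $N(0,I)$ is proportional to $e^t$. By the symmetry $x\mapsto-x$, the factors $te^t$ and $t^2e^t$ may be replaced by
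$$t\sinh t=\sum_{j\ge1}2j\,\frac{t^{2j}}{(2j)!},\qquad t^2\cosh t=\sum_{j\ge1}2j(2j-1)\frac{t^{2j}}{(2j)!}.$$
Under $N(0,I)$ weighted by $t^{2j}$, the variable $x'x$ is $\chi^2_{n+2j}$. It is independent of $R$, whose density is proportional to $R^{j+1/2}\omega(R)$.

Put $I_j=\int_0^1R^{j-3/2}A\,dR$, so that $-\int_0^1R^{j-1/2}A'\,dR=(j-\frac12)I_j$. Up to a common factor, the $j$th terms on the two sides of (5) are
$$\frac{(j-\frac12)I_j}{n+2j-2}\qquad\text{and}\qquad\frac{(2j-1)\{j-\frac12+\frac{n-3}2\}I_j}{(n+2j-2)(n+2j-4)}.$$
These are equal. Both series converge absolutely, since $A$ and $A'$ are bounded and the weights are Poisson probabilities times factors of polynomial growth. This proves (5).

Take $A_0(R)=\int_R^1r^{(l-3)/2}(1-r)^{m/2}\,dr$. Then $-A_0'/\omega=1-R$ and $(n-3)A_0/(2\omega)=(1-R)^2\Lambda$. Equations (4) and (5) give
$$\mathbb E[(\hat\beta-\beta)D]=-\mathbb E[\Lambda(R)(D^2-\hat V)].$$
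The right side is absolutely integrable, because $\Lambda=O(R^{-(l-3)/2})$ and $\mathbb E[D^2+\hat V\mid x]=O(1/Q)$. This proves the identity.

For the last claim, choose a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[r_0,1]$. Put $h=1-R+(\chi A_0)'/\omega$, which is smooth and vanishes on $[r_0,1]$. Applying (5) to $\chi A_0$ gives
$$\mathbb E[(\hat\beta-\beta)D]=\theta^2\,\mathbb E[\{Rh-\chi(1-R)^2\Lambda\}q^2]-\theta^2\,\mathbb E[hq].$$
Three facts handle the last term:

- Stein's lemma in $x$, for the field $h\,(\mu-qHx)$, gives $(l-1)\mathbb E[hq]=\mathbb E[h\,(|\mu|^2-Qq^2)]$.
- Integration by parts in $W\sim\chi^2_m$ allows $h$ on the right to be replaced by $h^\sharp=\{(m-2)h-2R(1-R)h'\}/W$.
- We have $\mathbb E[J-(l-1)\hat\sigma^2\mid x]=\theta^2(|\mu|^2-Qq^2)$.

Therefore
$$\Big\{\frac{Rh}{(1-R)^2}-\chi\Lambda\Big\}(D^2-\hat V)-h^\sharp\Big(\frac J{l-1}-\hat\sigma^2\Big)$$
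is unbiased for $\mathbb E[(\hat\beta-\beta)D]$. It is homogeneous of degree $-2$ in $x$, so the initial rescaling is harmless. It equals $-\Lambda(D^2-\hat V)$ when $R\ge r_0$. The coefficient in braces is bounded and $h^\sharp=O(1/x'x)$, so the criterion has finite variance for $l\ge5$. ∎

### Proof of Theorem 1

For $\phi\in L^2(\mathcal V)$ and a unit vector $w$, define
$$(\mathcal A_\alpha\phi)(w)=\mathbb E_z\,\phi(w\cos\alpha+z\sin\alpha,\;z\cos\alpha-w\sin\alpha),$$
where $z$ is a uniform unit vector orthogonal to $w$. This is the conditional expectation of $\phi$ given $w_\alpha=w$ under the uniform law on $\mathcal V$. In particular, $\mathcal A_\alpha$ is a contraction in $L^2$, and the coefficient of a harmonic $Y$ in $\mathcal A_\alpha\phi$ is $\langle\phi,Y(w_\alpha)\rangle$.

The following lemma shows that a single function $\mathcal Td$ realizes the operator $\mathcal K$ at all angles simultaneously.

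**Lemma 1.** *The series (2) defines an operator of norm at most $\pi/\sqrt3$, whose values are even in each of $u_1$ and $u_2$. If $d$ is odd, then $\mathcal A_0\mathcal Td=0$, and for each $\alpha\in(0,\pi)$ and almost every $w$,*
$$(\mathcal A_\alpha\mathcal Td)(w)=\frac1{\sin^{n-1}\alpha}\int_0^\alpha(\mathcal A_td)(w)\sin^{n-1}t\,dt. \tag{6}$$

*Proof.* **Orthogonality.** Let $Y$ have degree $2j$, and let $P_{2j}$ be the Gegenbauer polynomial of index $\nu$, normalized by $P_{2j}(1)=1$. The Funk–Hecke formula (Müller, 1966) states that
$$\mathbb E_zY(w\cos t+z\sin t)=P_{2j}(\cos t)\,Y(w).$$
Hence $\langle Y(w_\alpha),Y'(w_{\alpha'})\rangle$ equals $P_{2j}(\cos(\alpha-\alpha'))$ when $Y'=Y$, and is zero for any other basis element $Y'$.

Expanding the Gegenbauer generating function $(1-re^{it})^{-\nu}(1-re^{-it})^{-\nu}$ in powers of $r$ gives
$$P_{2j}(\cos(\alpha-\alpha'))=\lambda_{j0}+\sum_{a=1}^j\lambda_{ja}\{c_a(\alpha)c_a(\alpha')+s_a(\alpha)s_a(\alpha')\}.$$
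It follows that the functions $C_{Ya}$ and $S_{Ya}$ together form an orthonormal system. Since $Y(w_\alpha)$ is a homogeneous polynomial of degree $2j$ in $(\cos\alpha,\sin\alpha)$,
$$Y(w_\alpha)=\sum_{a=0}^j\sqrt{\lambda_{ja}}\,c_a(\alpha)C_{Ya}+\sum_{a=1}^j\sqrt{\lambda_{ja}}\,s_a(\alpha)S_{Ya}. \tag{7}$$
Changing the sign of $u_2$ turns $w_\alpha$ into $w_{-\alpha}$, and changing the sign of $u_1$ turns it into $w_{\pi-\alpha}$. Thus each $C_{Ya}$ is even in both arguments, and each $S_{Ya}$ is odd.

**Triangularity.** The function $s_a(t)$ is a linear combination of $\sin^{2i+1}t\cos t$ for $0\le i<a$. The operator $\mathcal K$ maps such a term to $\sin^{2i+2}\alpha/(n+2i+1)$. Therefore $\mathcal Ks_a$ is a polynomial of degree $a$ in $\sin^2\alpha$ that vanishes at $0$, and
$$\mathcal Ks_a=\sum_{b=0}^aK_{ba}c_b. \tag{8}$$

**Boundedness.** For $0<\alpha\le\pi/2$, the weight $(\sin t/\sin\alpha)^{n-1}$ increases from $0$ to $1$ on $[0,\alpha]$. By the second mean value theorem, $\mathcal Ks_a(\alpha)=\int_{t_0}^\alpha s_a(t)\,dt$ for some $t_0$. Hence $|\mathcal Ks_a|\le\sqrt2/a$ there, and by symmetry on all of $[0,\pi]$. Parseval's identity gives $\sum_bK_{ba}^2\le2/a^2$.

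As $\nu\ge1$, the ratio $g_{i+1}/g_i=(\nu+i)/(i+1)$ is nonincreasing in $i$. Consequently,
$$\frac{\lambda_{j,a+1}}{\lambda_{ja}}=\frac{g_{j+a+1}/g_{j+a}}{g_{j-a}/g_{j-a-1}}\le1 .$$
Only indices $b\le a$ occur in (2), so every factor $\lambda_{ja}/\lambda_{jb}$ there is at most one. For each $Y$, the matrix in (2) thus has squared Frobenius norm at most $\sum_a2/a^2=\pi^2/3$. Different harmonics give orthogonal blocks, which proves the norm bound.

**The identity.** An odd $d$ is orthogonal to every $C_{Ya}$. By (2), (7) and (8),
$$\langle d,Y(w_\alpha)\rangle=\sum_{a=1}^j\sqrt{\lambda_{ja}}\,\langle d,S_{Ya}\rangle\,s_a(\alpha),$$
$$\langle\mathcal Td,Y(w_\alpha)\rangle=\sum_{a=1}^j\sqrt{\lambda_{ja}}\,\langle d,S_{Ya}\rangle\,\mathcal Ks_a(\alpha).$$
The two sides of (6) therefore have the same coefficients on all harmonics of even degree. Both sides are even in $w$, so they agree. The second sum vanishes at $\alpha=0$, which gives $\mathcal A_0\mathcal Td=0$. ∎

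We now prove the theorem in three steps.

**Step 1: moments.** A transformation $(x,y)\mapsto(c_1x,c_2y+bx)$ with $c_1,c_2>0$ makes $x$ and $y$ independent, with identity covariance matrices. It leaves $u$ unchanged, and multiplies $\tau$ and $\hat\beta-\beta$ by a constant.

When both means are zero, $u$ is uniform on $\mathcal V$ and independent of $(|x|,u_1'y,|e|)$. This triple determines $\tau$, $\hat\beta$ and $|y|$. The likelihood ratio for the actual means lies between $C^{-1}e^{-C(|x|+|y|)}$ and $Ce^{C(|x|+|y|)}$. Both $\tau$ and $|\hat\beta|$ are at most $|y|/|x|$, and $|x|^{-4}$ is locally integrable for $n\ge5$. Hence, for every measurable $\phi$,
$$C^{-1}\|\phi\|^2\le\mathbb E[\tau^2\phi^2]\le C\|\phi\|^2,\qquad 
\mathbb E\big[\{\tau^4+\tau^2(\hat\beta-\beta)^2\}\phi^2\big]\le C\|\phi\|^2, \tag{9}$$
with $C$ bounded on compact parameter sets.

OLS has finite MSE. By (1) and (9), the MSE of $\beta^\dagger$ is therefore finite exactly when $d\in L^2(\mathcal V)$. Furthermore,
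$$\zeta=2\tau\big\{(\hat\beta-\beta)\,d-(n-3)\,\tau\,\mathcal Td\big\}. \tag{10}$$
The variance bound follows from (9) and Lemma 1. It remains to show that $\mathbb E\zeta=0$.

**Step 2: reduction to one angle.** Changing the signs of $y$, $\beta$ and $\varepsilon$ leaves $\zeta$ unchanged, so we may assume $\gamma\ge0$. Put $w=\xi/|\xi|$ and write
$$\varepsilon=|\varepsilon|\,(w\sin\psi+z\cos\psi),$$
where $|\psi|<\pi/2$ and $z$ is a unit vector orthogonal to $w$. Given $\xi$ and $|\varepsilon|$, the variables $\psi$ and $z$ are independent. The vector $z$ is uniform, and $\psi$ has density proportional to $\cos^{n-2}\psi$.

Since $x=\xi+\gamma\varepsilon$, we have $x=r\,(w\cos\alpha+z\sin\alpha)$, where
$$r\cos\alpha=|\xi|+\gamma|\varepsilon|\sin\psi,\qquad r\sin\alpha=\gamma|\varepsilon|\cos\psi. \tag{11}$$
The component of $\varepsilon$ along $z\cos\alpha-w\sin\alpha$ is $|\varepsilon|\cos(\psi+\alpha)=|\varepsilon||\xi|\cos\psi/r$, which is positive. That unit vector is therefore $u_2$, and
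$$\tau=\frac{|\varepsilon|\cos(\psi+\alpha)}{r}=\frac{|\varepsilon||\xi|\cos\psi}{r^2},\qquad 
\hat\beta-\beta=\frac{|\varepsilon|\sin(\psi+\alpha)}r. \tag{12}$$
None of $r$, $\alpha$, $\tau$ and $\hat\beta$ depends on $w$ or $z$.

Put $G(\alpha)=(\mathcal A_\alpha d)(w)$ and $\Psi(\alpha)=\int_0^\alpha G(t)\sin^{n-1}t\,dt$. For almost every $w$, the function $\Psi$ is absolutely continuous. Oddness of $d$ gives $G(0)=0$ and $G(\pi-t)=-G(t)$, so
$$\Psi(0)=\Psi(\pi)=0. \tag{13}$$

We average (10) over $z$ and apply Lemma 1. Its exceptional sets are negligible, because $w$ has a conditional density given $(|\xi|,|\varepsilon|,\psi)$. If $\gamma=0$, then $\alpha=0$ and the average vanishes. If $\gamma>0$, then $0<\alpha<\pi$ and
$$\mathbb E[\zeta\mid\xi,|\varepsilon|,\psi]=2\tau\Big\{(\hat\beta-\beta)G(\alpha)-(n-3)\,\tau\,\frac{\Psi(\alpha)}{\sin^{n-1}\alpha}\Big\}. \tag{14}$$

**Step 3: an exact differential.** Fix $\xi$ and $|\varepsilon|$ with $|\xi|\ne\gamma|\varepsilon|$, which holds almost surely. Then $r$ and $\alpha$ are analytic functions of $\psi$ on $[-\pi/2,\pi/2]$. In particular, $\alpha$ is piecewise monotone, so $\Psi(\alpha)$ is absolutely continuous in $\psi$. Differentiating (11) and using (12) gives
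$$\frac{dr}{d\psi}=\gamma r\tau,\qquad\frac{d\alpha}{d\psi}=-\gamma(\hat\beta-\beta).$$
It follows that
$$\frac d{d\psi}\{r^{n-3}\Psi(\alpha)\}=-\gamma\,r^{n-3}\sin^{n-1}\alpha\,\Big\{(\hat\beta-\beta)G(\alpha)-(n-3)\,\tau\,\frac{\Psi(\alpha)}{\sin^{n-1}\alpha}\Big\}.$$
By (11) and (12),
$$r^{n-3}\sin^{n-1}\alpha=\frac{\gamma^{n-1}|\varepsilon|^{n-2}}{|\xi|}\;\tau\cos^{n-2}\psi .$$
Thus (14), multiplied by the density of $\psi$, is a constant multiple of the derivative of $r^{n-3}\Psi(\alpha)$. At $\psi=\pm\pi/2$, the angle $\alpha$ equals $0$ or $\pi$. The integral over $\psi$ therefore vanishes by (13), and $\mathbb E\zeta=0$. ∎

### Proof of Proposition 3

Fix the covariance matrix $\Omega$ of the rows of $(X,y)$. Every $\beta$ is compatible with every $\Omega$.

We use a standard property of normal location families. If a statistic is integrable on a set of means, it is integrable on the convex hull of that set, and its expectation is analytic on the relative interior of the hull. The full-rank matrices $\Gamma$ have the whole matrix space as their convex hull. In (i) and (ii), any unbiasedness identity therefore extends by continuity to all $\Gamma$.

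(i) At $\Gamma=0$, the distribution of the data does not depend on $\beta$. The MSE is a nonconstant quadratic function of $\beta$, and the stated difference is a nonconstant affine function of $\beta$. Neither can be the expectation of a statistic.

For the other parts, take $\Omega=I$, so that $X$ and $y$ are independent. Let $F=HX(X'HX)^{-1}$, and use coordinates on the column space of $Z$. At $\mu=0$ we have $\mathbb EF=0$. Orthogonal invariance on both sides shows that $\mathbb E[F_{ij}X_{i'j'}]$ vanishes unless $(i,j)=(i',j')$, and that these diagonal terms are equal. Since $\operatorname{tr}F'X=k$, each equals $1/l$. Differentiating the likelihood gives $\mathbb EF=\mu/l+o(|\mu|)$. The same argument applies to OLS with $n$ in place of $l$, so
$$\mathbb ED=\{(1/l-1/n)\,\mu+o(|\mu|)\}'\,\mathbb Ey. \tag{15}$$

(ii) By (15), there is a parameter value with $\mu$ of rank one and $\mathbb ED\ne0$. Choose $v\ne0$ with $\mu v=0$. Replacing $X$ by $XA$ replaces $v$ and $D$ by $A^{-1}v$ and $A^{-1}D$. For a suitable invertible $A$, we may therefore assume $v'\mathbb ED\ne0$. At fixed $\Omega$, replacing $\beta$ by $\beta+tv$ leaves the distribution of the data unchanged. It changes the trace MSE difference by $-2t\,v'\mathbb ED$, which is a contradiction.

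(iii) Fix $\mathbb Ey=a\ne0$, and let $\mu=tv$ for a unit vector $v$ in the column space of $Z$. The target is $\beta=v'a/t$. By (15),
$$\beta\,\mathbb ED\to(1/l-1/n)(v'a)^2\qquad\text{as }t\to0,$$
and this limit depends on $v$. The term $\mathbb E[\tilde\beta^2-\hat\beta^2]$ is continuous at $\mu=0$. Hence the MSE difference has no limit there, whereas the expectation of any integrable statistic has one. ∎

### Proof of Corollary 1

By (10), $\zeta$ is linear in the profile. Therefore
$$L(p)=L_0+\bar U(p)+p'\bar\zeta,$$
where $L_0$ is the average loss of OLS, $\bar U$ is the average criterion, and $\bar\zeta\in\mathbb R^M$ contains the average errors of the candidates. If $p^*$ minimizes $L$, then
$$L(\hat p)-L(p^*)\le(\hat p-p^*)'\bar\zeta\le\sqrt2\,|\bar\zeta|.$$
The errors have mean zero and are independent across studies, so $\mathbb E|\bar\zeta|^2\le Mv/N$. This proves the corollary.

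For the criterion of Proposition 1(ii), the inequalities $|e|\le|\varepsilon|$ and $J\le|H\varepsilon|^2$ bound the error by an absolute constant times
$$\frac{|\varepsilon|^2}{|x|^2}+\frac{|\varepsilon||H\varepsilon|}{|x||Hx|}+\frac{n|H\varepsilon|^2}{l\,|x|^2}.$$
Scale so that $\sigma_\varepsilon=\sigma_\delta=1$. The variables $|\varepsilon|^2/n$ and $|H\varepsilon|^2/l$ have uniformly bounded moments of each order. A noncentral chi-square variable is stochastically larger than a central one. Hence $l/|Hx|^2$ and $n/|x|^2$ have uniformly bounded moments of orders $5/4$ and $10$, respectively. Hölder's inequality gives the stated value of $v$. ∎

### Proof of Corollary 2

(i) Choose odd polynomials $d_1,d_2,\dots$ that are uniformly dense among the odd continuous functions on $\mathcal V$. Each $\mathcal A_\alpha d_h$ is a polynomial whose degree is bounded in $\alpha$. The series (2) for $\mathcal Td_h$ therefore terminates, and $\mathcal Td_h$ is bounded.

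Both $\tau$ and $|\hat\beta-\beta|$ are at most $|\varepsilon|/|x|$. By Hölder's inequality and the same chi-square comparison,
$$\mathbb E[|\varepsilon|^4/|x|^4]\le C_n(\sigma_\varepsilon/\sigma_\delta)^4$$
uniformly in $\mu$. By (10), the error of candidate $h$ has unconditional variance at most $b_h\int(\sigma_\varepsilon/\sigma_\delta)^4\,dP$, where $b_h$ does not depend on $P$.

Use the first $M_N$ candidates, where $M_N\to\infty$ slowly enough that $M_N\max_{h\le M_N}b_h/N\to0$. The proof of Corollary 1 shows that $\limsup\mathbb EL(\hat p)$ is at most the average MSE of each fixed candidate.

Any equivariant estimator with finite average MSE has its profile in $L^2(f)$, where $f$ is the finite, sign-symmetric measure defined in part (ii). The $d_h$ are dense among the odd elements of that space, and the average MSE is continuous on it. This proves (i).

(ii) By (9), $f$ is bounded above and away from zero. Both $d^2$ and $\mathcal Td$ are even, so Theorem 1 gives
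$$\int\{\operatorname{MSE}(\beta^\dagger)-\operatorname{MSE}(\hat\beta)\}\,dP=\langle d^2,f\rangle+2(n-3)\langle d,\mathcal T^*f\rangle .$$
The pointwise minimizer is $d=-(n-3)\mathcal T^*f/f$. It is square-integrable, and it is odd because $\mathcal T^*f$ lies in the closed span of the $S_{Ya}$. ∎
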